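# A Threshold at One Half in Gebelein's Inequality for Metric Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random objects are often modelled as nonlinear images of latent Gaussian vectors. For real-valued images, Gebelein's inequality says that the observed correlation cannot exceed the largest canonical correlation $r$ of the latent vectors. We ask whether the metric correlation of Dubey and Müller has this property in spaces of nonpositive curvature. For two square-integrable, identically distributed objects in a separable Hadamard space, we prove that the metric correlation is at most $\max(r,1/2)$, whatever the latent dimension. For each $0<r<1$ this is the best bound valid in all such spaces, so Gebelein's inequality survives precisely when $r\ge 1/2$. For $r>1/2$, equality forces the objects to be jointly Gaussian in a flat subspace. For $r<1/2$, the value $1/2$ is approached, as the dimensions grow, by phylogenetic trees and by covariance matrices with the affine-invariant metric. We also determine all continuous limits of the observed correlation as a function of a common latent correlation in $[0,1/2]$. For Hadamard-valued curves with a constant marginal law that are driven by nearly white Gaussian noise, the leading eigenvalue of the metric auto-covariance operator can account for one half of the total variance, and asymptotically for no more.

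KEY WORDS: Fréchet Mean, Hadamard Space, Maximal Correlation, Metric Covariance, Nonlinear Spectral Gap, Object Data.

## 1. Introduction

A common way to generate dependent random objects is to apply a nonlinear map to a Gaussian process; see Seo, Xu and Shang (2026) for recent examples. The analyst sees only the objects and the distances between them. Dubey and Müller (2020) introduced metric covariance and metric correlation to measure association from such distances, and they based a functional principal component analysis (FPCA) on the resulting auto-covariance operator. To interpret these quantities, one would like to know that strong observed association reflects strong latent association.

For real random variables this is guaranteed by Gebelein's (1941) inequality. If $Z$ and $W$ are jointly Gaussian vectors with largest canonical correlation $r$, then $|\mathrm{Corr}\{f(Z),g(W)\}|\le r$ for all square-integrable $f(Z)$ and $g(W)$; see also Peyre (2010, Theorem 1.2.6). The inequality carries over to metric correlation when the squared metric is of negative type, as Dubey and Müller assume for their FPCA, because the space is then a subset of a Hilbert space (Schoenberg, 1938).

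A geodesic space satisfies this assumption only if it is flat. This excludes phylogenetic tree space (Billera, Holmes and Vogtmann, 2001) and covariance matrices with the affine-invariant metric. Both are Hadamard spaces, in which Fréchet means are unique and metric correlation still lies in $[-1,1]$. We therefore ask how much metric correlation a map into a Hadamard space can create.

For identically distributed objects the sharp bound turns out to be $\max(r,1/2)$. Above one half, negative curvature creates no correlation. Below one half, an arbitrarily small positive latent correlation can appear as an observed correlation close to one half.

The closest earlier work concerns nonlinear spectral gaps, which compare mean squared distances under a Markov kernel and under independence (Gromov, 2003; Mendel and Naor, 2015). For Hadamard manifolds these gaps are controlled by the linear gap up to a factor of two (Wang, 2000). For general Hadamard spaces there is no such control (Gromov, 2003; Kondo, 2012). Sharp inequalities are known for special configurations, notably Enflo's (1969) inequality for cubes and Gromov's (2001) Wirtinger inequalities for cycles; see also Pansu (2006). Enflo's argument gives our bound for a single map at the isolated values $r=1-1/k$, $k=2,3,\dots$. To our knowledge, the Gaussian constant for general $r$ and its threshold have not been determined before.

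Deriving distance inequalities from auxiliary Fréchet means is an established method (Andoni, Naor and Neiman, 2018; Eskenazis, Mendel and Naor, 2019). We combine it with a Cramér–Rao inequality for Fréchet means, which has the Euclidean constant and needs no smoothness of the space.

Section 2 introduces the setting. Section 3 contains the upper bound, its equality cases, the constructions below the threshold and a comparison with other classes of spaces. Section 4 gives the consequences for FPCA, and section 5 is a brief discussion. All proofs are in section S1 of the supplement.

## 2. Metric Correlation and Latent Dependence

### 2.1 Random objects in Hadamard spaces

Throughout, $(\Omega,d)$ is a separable metric space and all maps are Borel. Every random object $U$ is assumed to be square-integrable, that is, $Ed^2(U,\omega)<\infty$ for $\omega\in\Omega$. A prime on a random element denotes an independent copy. Metric covariance, variance and correlation are
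$$
\mathrm{Cov}_\Omega(U,V)=\tfrac12E\{d^2(U,V')-d^2(U,V)\},\qquad \mathrm{Var}_\Omega(U)=\tfrac12Ed^2(U,U'),
$$
$$
\rho_\Omega(U,V)=\frac{\mathrm{Cov}_\Omega(U,V)}{\{\mathrm{Var}_\Omega(U)\mathrm{Var}_\Omega(V)\}^{1/2}}.
$$
The variances are assumed positive whenever $\rho_\Omega$ appears. If $U$ and $V$ have the same law, then
$$
\rho_\Omega(U,V)=1-\frac{Ed^2(U,V)}{Ed^2(U,U')}.\tag{1}
$$

Our geometric assumption is the following.

**(A1)** $\Omega$ is a Hadamard space, that is, a complete CAT(0) space.

We use these standard consequences of (A1) (Sturm, 2003, Propositions 2.4, 4.3, 4.4 and Theorem 6.3). Geodesics are unique. The function $\omega\mapsto Ed^2(U,\omega)$ has a unique minimizer $m(U)$, the Fréchet mean, and we write $V_F(U)$ for its minimum. For all points of $\Omega$ and all couplings $(U,V)$,
$$
Ed^2(U,\omega)\ge V_F(U)+d^2(m(U),\omega),\tag{2}
$$
$$
d(m(U),m(V))\le Ed(U,V),\tag{3}
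$$
$$
d^2(x,z)+d^2(y,w)\le d^2(y,z)+d^2(w,x)+2d(x,y)d(z,w).\tag{4}
$$
By (4), the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. We call this the *quadrilateral inequality*. By (2) and the triangle inequality,
$$
V_F(U)\le \mathrm{Var}_\Omega(U)\le 2V_F(U).\tag{5}
$$

Two families of Hadamard spaces serve as examples.

1. $\mathcal T_p$ is the space of rooted phylogenetic trees with $p$ leaves. Its coordinates are the lengths of interior edges, indexed by sets of between $2$ and $p-1$ leaves, called clusters. Each family of pairwise disjoint or nested clusters spans a Euclidean orthant. The space is the union of these orthants with the path metric (Billera, Holmes and Vogtmann, 2001).
2. $\mathcal P_p$ is the space of positive definite $p\times p$ matrices with $d(S,T)=\|\log(S^{-1/2}TS^{-1/2})\|_F$. It is a Hadamard manifold, and the maps $S\mapsto MSM^\top$ with $M$ invertible are isometries (Bridson and Haefliger, 1999, Chapter II.10).

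### 2.2 Gaussian pairs

For $0<r<1$ we call $(U,V)$ a *Gaussian pair of level $r$* if the following holds.

**(A2)** $U=f(Z)$ and $V=g(W)$, where $Z$ and $W$ are jointly Gaussian vectors of finite dimension whose canonical correlations are at most $r$.

After affine changes of variables and the addition of unused coordinates, we may assume that
$$
Z,W\sim N(0,I_n),\qquad \mathrm{Cov}(Z,W)=R=\mathrm{diag}(r_1,\dots,r_n),\qquad 0\le r_j\le r.\tag{6}
$$
The letters $\xi,\eta,\zeta$ denote standard Gaussian vectors in $\mathbb R^n$, independent of each other and of the variables with which they are combined.

A first bound follows directly from (4), which is the Cauchy–Schwarz inequality for the quasi-inner product of Berg and Nikolaev (2008).

**Proposition 1.** *Under (A1), $|\rho_\Omega(U,V)|\le1$. If (A2) also holds, then*
$$
|\rho_\Omega(U,V)|\le\Big\{\prod_{j=1}^n(1-r_j^2)^{-1}-1\Big\}^{1/2}.
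$$

So the observed correlation is small when $nr^2$ is small. Our goal is a bound that does not depend on $n$.

## 3. Theory

### 3.1 The upper bound

For $h:\mathbb R^n\to\Omega$ and $b>0$, define the smoothed map
$$
S_bh(y)=m\{h(y+\sqrt b\,\xi)\}.
$$
Such smoothing is familiar from the theory of harmonic maps (Sturm, 2005). For a Lipschitz map $P:\mathbb R^n\to\Omega$, put
$$
|\dot P|(y;u)=\limsup_{\varepsilon\downarrow0}\frac{d(P(y+\varepsilon u),P(y))}{\varepsilon},\qquad e_P(y)=E\,|\dot P|(y;\eta)^2 .
$$
For a smooth map into Euclidean space, $e_P$ is the squared Frobenius norm of the derivative. In that case the next lemma is the Cramér–Rao inequality for a Gaussian location model, also known as the reverse Poincaré inequality (Bakry, Gentil and Ledoux, 2014, section 4.7).

**Lemma 1.** *Assume (A1), and let $h$ be bounded. Then $P=S_bh$ is bounded and Lipschitz, and for almost every $y$,*
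$$
e_P(y)\le b^{-1}Ed^2\big(h(y+\sqrt b\,\xi),P(y)\big).
$$

The quadrilateral inequality turns this into a bound at finite distances.

**Lemma 2.** *Assume (A1). Let $a,b>0$ and $0\le\delta\le a$. Let $Y_1,Y_2$ be centred and jointly Gaussian, with covariance $aI$ and cross-covariance $(a-\delta)I$, and suppose that $h(Y_1+\sqrt b\,\xi)$ is square-integrable. Then $P=S_bh$ is defined and continuous on $\mathbb R^n$, $P(Y_1)$ is square-integrable, and*
$$
Ed^2(P(Y_1),P(Y_2))\le\frac{2\delta}{b}\,Ed^2\big(h(Y_1+\sqrt b\,\xi),P(Y_1)\big).
$$

Part (a) of the next result is the key step. Part (b) is auxiliary and is used only in section 4.

**Proposition 2.** *Assume (A1). Let $0<r<1$, $\tau=1-r$, $K\sim N(0,rI)$ and $Z=K+\sqrt\tau\,\xi$. Let $f(Z)$, $g(Z)$ and $h(K)$ be square-integrable.*

*(a) If $r\ge1/2$, then*
$$
\tau\,Ed^2(f(Z),g(Z'))\le Ed^2(f(Z),h(K))+Ed^2(g(Z),h(K)).
$$

*(b) For every $r$, one has $\tau\,V_F(f(Z))\le Ed^2(f(Z),h(K))$.*

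The proof of (a) joins $f(Z)$ to $g(Z')$ through the values of a smoothed map at $rZ+\tau Z'$ and $\tau Z+rZ'$. The variance available for smoothing is $\tau(r-\tau)$, which vanishes at $r=1/2$.

**Theorem 1.** *Under (A1) and (A2), with $\bar r=\max(r,1/2)$,*
$$
Ed^2(U,V)\ge(1-\bar r)\,Ed^2(U,V').\tag{7}
$$
*In particular, if $U$ and $V$ have the same law, then*
$$
\rho_\Omega(U,V)\le\max(r,1/2).\tag{8}
$$
*For $r>1/2$, equality holds in (7) if and only if $(U,V)$ has the law of $(\iota(G_1),\iota(G_2))$, where $\iota:\mathbb R^k\to\Omega$ is an isometric embedding for some $k\ge0$, and $G_1,G_2$ are centred and jointly Gaussian with a common covariance $\Sigma$ and cross-covariance $r\Sigma$.*

Inequality (7) does not need equal marginals. It bounds $1-Ed^2(U,V)/Ed^2(U,V')$, the metric version of Lin's (1989) concordance correlation.

### 3.2 Below the threshold

Our examples use configurations with two distances. In tree space the construction is a standard use of orthants. For matrices it rests on the known link between large-scale distances and linear-algebraic incidence, which underlies the description of asymptotic cones as buildings (Kleiner and Leeb, 1997). We include direct proofs.

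**Lemma 3.** *Let $\mathcal V$ be a finite set with at least two elements, let $q:\mathcal V^2\to\{0,1\}$ be symmetric with zero diagonal, and let $\varepsilon>0$. There are $p$, $\kappa>0$ and points $\omega_x\in\mathcal T_p$, $x\in\mathcal V$, such that*
$$
|\kappa\,d^2(\omega_x,\omega_y)-1-q_{xy}|\le\varepsilon\qquad(x\ne y).
$$
*The same holds with $\mathcal P_p$ in place of $\mathcal T_p$.*

Let $Z\sim N(0,I_n)$ and $Z_r=rZ+\sqrt{1-r^2}\,\xi$. For $f:\mathbb R^n\to\Omega$, define the *transfer function*
$$
c_f(r)=\rho_\Omega(f(Z),f(Z_r)),\qquad 0\le r<1.
$$
In Hilbert space, the Hermite expansion shows that $c_f$ is a mixture of the powers $r,r^2,\dots$. In Hadamard spaces, the only restriction on continuous limits over $[0,1/2]$ is
$$
c(0)=0,\qquad \sup(1-c)\le2\inf(1-c).\tag{9}
$$

**Theorem 2.**

*(a) Let $c$ be continuous on $[0,1]$ and satisfy (9). There are bounded Lipschitz maps $f_n:\mathbb R^n\to\mathcal T_{p_n}$ such that $c_{f_n}(r)\to c(r)$ for every $0\le r<1$. The same holds with $\mathcal P_{p_n}$ in place of $\mathcal T_{p_n}$.*

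*(b) Under (A1), every transfer function satisfies (9) on $[0,1/2]$. Hence a continuous function on $[0,1/2]$ is a pointwise limit of transfer functions of Hadamard-valued maps if and only if it satisfies (9).*

*(c) For each $0<r<1$, the supremum of $\rho_\Omega(U,V)$ over Gaussian pairs of level $r$ in Hadamard spaces is $1$ if the marginal laws are allowed to differ.*

For fixed $r\in(0,1)$, part (a) allows $c(r)$ to be any number in $[-1,1/2]$. Together with linear maps into $\mathbb R$, this shows that (8) is sharp for every $r$. In the notation of Mendel and Naor (2015), the supremum of $\gamma_+$ for the Gaussian noise operator, over all dimensions and all Hadamard spaces, is exactly $\max\{2,1/(1-r)\}$.

### 3.3 Comparison with other spaces and other dependence

The *maximal correlation* of $(U,V)$ is the supremum of $\mathrm{Corr}\{a(U),b(V)\}$ over real square-integrable functions. By Gebelein's inequality, it is at most $r$ for a Gaussian pair of level $r$. The next result shows that both assumptions of Theorem 1 matter.

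**Theorem 3.** *Let $0<r<1$. The supremum of $\rho_\Omega(U,V)$, over all separable spaces in a given class and all identically distributed pairs of a given kind, is as follows.*

| Class of spaces | Gaussian pairs of level $r$ | Maximal correlation at most $r$ |
|---|---|---|
| $d^2$ of negative type | $r$ | $r$ |
| Hadamard manifolds | $\max(r,1/2)$ | $(1+r)/2$ |
| Hadamard spaces | $\max(r,1/2)$ | $1$ |
| All metric spaces | $1-\lceil\pi/(2\arccos r)\rceil^{-2}$ | $1$ |

The first row is classical. In the last column, the upper bound for manifolds is Wang's (2000) tangent space argument, and the value $1$ comes from the cones of Gromov (2003) and Kondo (2012). We include them for comparison.

## 4. Consequences for Object Functional Principal Components

Let $X(t)$, $t\in[0,1]$, be a random curve in $\Omega$, with metric auto-covariance $C(s,t)=\mathrm{Cov}_\Omega(X(s),X(t))$. We make the following assumption.

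**(A3)** $X(t)=f_t(Z(t))$ for an $\mathbb R^n$-valued Gaussian process $Z$. The curve $X$ is continuous in mean square, the law of $X(t)$ does not depend on $t$, and $v=\mathrm{Var}_\Omega(X(t))>0$.

The total variance $\int_0^1C(t,t)\,dt$ then equals $v$. Let
$$
\lambda_1=\sup_{\|\phi\|_2=1}\iint C(s,t)\phi(s)\phi(t)\,ds\,dt,
$$
which is the leading eigenvalue when it is positive. Let $r(s,t)\in[0,1]$ be a measurable symmetric upper bound for the canonical correlations of $Z(s)$ and $Z(t)$. Write $\Lambda$ for the norm of the operator on $L^2[0,1]$ with kernel $r(s,t)$.

If $d^2$ is of negative type, then $|C(s,t)|\le r(s,t)v$, and so $\lambda_1\le\Lambda v$; compare Guo and Zhang (2019). A nearly white latent process then produces no dominant component. In Hadamard spaces an additional term appears.

**Corollary 1.**

*(a) Under (A1) and (A3), $\lambda_1\le(1/2+\Lambda)v$.*

*(b) Fix $\theta>0$. Let $Z_n$ have $n$ independent standard Ornstein–Uhlenbeck coordinates with correlation $e^{-\theta|s-t|}$, so that $\Lambda\le2/\theta$. Let $k$ be a continuous function from $[0,1]$ into $[0,1/2]$, or into $[-1/3,1/3]$. There are bounded Lipschitz maps $f_n$ into tree spaces, and also into spaces of positive definite matrices, such that the auto-covariances $C_n$ and variances $v_n$ of $X_n=f_n(Z_n)$ satisfy*
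$$
C_n(s,t)/v_n\to k(|s-t|)\quad\text{in }L^2([0,1]^2).
$$

Taking $k\equiv1/2$ and $\theta$ large shows that the constant $1/2$ in (a) is sharp. One may also take $k$ to be one third of any continuous stationary correlation function, such as $k(u)=\tfrac13\cos(2\pi u)$. The limiting operator then has sinusoidal leading eigenfunctions, although the latent correlation decays exponentially at an arbitrarily fast rate.

## 5. Discussion

For identically distributed Gaussian pairs in a Hadamard space, a metric correlation above one half is a lower bound for the largest latent canonical correlation. A smaller positive value gives no positive lower bound that is uniform over spaces and dimensions.

The examples below the threshold are high-dimensional. Proposition 1 shows that the latent dimension must grow as $r\to0$, and our constructions also use very large object spaces. We do not claim that the effect is large in any particular application.

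Two questions remain open here. One is whether Gebelein's inequality holds for all $r$ in specific curved spaces, such as the hyperbolic plane or a metric tree. The other is whether (8) holds for independent coordinates that are each resampled with probability $1-r$. Lemma 1 uses differentiability almost everywhere and does not apply to that discrete model.

## Supplement

## S1. Proofs

### Proof of Proposition 1

Define
$$
Q(x,y;z,w)=\tfrac12\{d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\}.
$$
By (4), $|Q|\le d(x,y)d(z,w)$. Since $\mathrm{Cov}_\Omega(U,V)=\frac12EQ(U,U';V,V')$, the first claim follows from the Cauchy–Schwarz inequality.

Let $Q_0(x,z)=Q(x,m(U);z,m(V))$. Let $L$ be the density of $(Z,W)$ with respect to the product of its marginals. Terms that depend on only one argument cancel, so
$$
\mathrm{Cov}_\Omega(U,V)=EQ_0(U,V)-EQ_0(U,V')=E\big[Q_0(f(Z),g(W'))\{L(Z,W')-1\}\big].
$$
Here $EQ_0^2(U,V')\le V_F(U)V_F(V)$, and a Gaussian integral gives $EL^2(Z,W')=\prod_j(1-r_j^2)^{-1}$. The Cauchy–Schwarz inequality and (5) give the second claim. ∎

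### Proof of Lemma 1

Suppose that $h$ takes values in a closed ball of radius $M$. By (3), so does $P$. Let $\varphi_y$ be the density of $N(y,bI)$, and put $\ell_z(y)=d^2(h(z),P(y))$.

*Step 1.* Apply (2) at the mean $P(y)$ with $\omega=P(x)$, and at the mean $P(x)$ with $\omega=P(y)$. Adding the two inequalities gives
$$
2d^2(P(x),P(y))\le\int\{\ell_z(x)-\ell_z(y)\}\{\varphi_y(z)-\varphi_x(z)\}\,dz.\tag{10}
$$
By the triangle inequality,
$$
|\ell_z(x)-\ell_z(y)|\le\{d(h(z),P(x))+d(h(z),P(y))\}\,d(P(x),P(y)).\tag{11}
$$
The factor in braces is at most $4M$, and $\|\varphi_x-\varphi_y\|_1\le|x-y|/\sqrt b$. Hence $P$ is Lipschitz with constant $2M/\sqrt b$, and the real functions $\ell_z$ are Lipschitz uniformly in $z$.

*Step 2.* By the theorems of Rademacher and Fubini, almost every $y$ has the property that $\ell_z$ is differentiable at $y$ for almost every $z$. Fix such a $y$, and write $G(z)=\nabla\ell_z(y)$. By (11), for almost every $z$ and all $u$,
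$$
|G(z)\cdot u|\le2d(h(z),P(y))\,|\dot P|(y;u).\tag{12}
$$

Put $x=y+\varepsilon u$ in (10), divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. The first difference quotient converges boundedly, for almost every $z$, to $G(z)\cdot u$. The second converges in $L^1$ to $-b^{-1}\{(z-y)\cdot u\}\varphi_y(z)$. Therefore
$$
2|\dot P|(y;u)^2\le-b^{-1/2}E\big[\{G(y+\sqrt b\,\xi)\cdot u\}(\xi\cdot u)\big].
$$

*Step 3.* Average this inequality over a standard Gaussian $u$. Then use (12) with $u=\xi$, followed by the Cauchy–Schwarz inequality:
$$
\begin{aligned}
2e_P(y)&\le-b^{-1/2}E\{G(y+\sqrt b\,\xi)\cdot\xi\}\\
&\le2b^{-1/2}E\big\{d(h(y+\sqrt b\,\xi),P(y))\,|\dot P|(y;\xi)\big\}\\
&\le2b^{-1/2}\big\{Ed^2(h(y+\sqrt b\,\xi),P(y))\big\}^{1/2}e_P(y)^{1/2}.
\end{aligned}
$$
Since $e_P(y)$ is finite, the result follows. ∎

### Proof of Lemma 2

*Step 1.* First let $h$ be bounded, so that $P$ is Lipschitz. Write $\psi(\delta)=Ed^2(P(Y_1),P(Y_2))$.

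Suppose that $\delta_1+\delta_2\le a$. Take independent centred Gaussian vectors $N_0,N_1,N_2$ with covariances $(a-\delta_1-\delta_2)I$, $\delta_1I$ and $\delta_2I$. Apply the quadrilateral inequality to the images under $P$ of
$$
N_0+N_1+N_2,\quad N_0+N_1'+N_2,\quad N_0+N_1'+N_2',\quad N_0+N_1+N_2'.
$$
Taking expectations gives $\psi(\delta_1+\delta_2)\le\psi(\delta_1)+\psi(\delta_2)$. Hence $\psi(\delta)\le j\psi(\delta/j)$ for every integer $j\ge1$.

We may write $Y_2=(1-\delta/a)Y_1+\varepsilon\eta$, where $\varepsilon^2=2\delta-\delta^2/a$. Replacing $Y_2$ by $Y_1+\varepsilon\eta$ changes $\psi(\delta)^{1/2}$ by $O(\delta)$. Fatou's lemma for upper limits, with a multiple of $|\eta|^2$ as dominating function, now gives
$$
\limsup_{\delta\downarrow0}\frac{\psi(\delta)}{2\delta}\le Ee_P(Y_1).
$$
Letting $j\to\infty$, we obtain $\psi(\delta)\le2\delta Ee_P(Y_1)$ for all $\delta\le a$. Since $Y_1$ has a density, Lemma 1 gives the claimed inequality.

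*Step 2.* Now let $h$ be general, and fix $o\in\Omega$. For $y$ in a bounded set, $\varphi_y$ is at most a constant times the density of $N(0,(a+b)I)$. So $P(y)$ is defined for every $y$. Applying (3) to a maximal coupling gives
$$
d(P(x),P(y))\le\int d(h(z),o)\,|\varphi_x(z)-\varphi_y(z)|\,dz,
$$
and $P$ is continuous by dominated convergence. Square-integrability of $P(Y_1)$ follows from (3) and Jensen's inequality.

Let $h_M$ equal $h$ where $d(h,o)\le M$, and $o$ elsewhere. Then $h_M(Y_1+\sqrt b\,\xi)\to h(Y_1+\sqrt b\,\xi)$ in mean square. By (3), also $S_bh_M(Y_i)\to P(Y_i)$ in mean square for $i=1,2$. The inequality passes to the limit. ∎

### Proof of Proposition 2

The pair $(Z,K)$ is centred Gaussian, with $\mathrm{Var}(Z)=I$ and $\mathrm{Var}(K)=\mathrm{Cov}(Z,K)=rI$. Write
$$
A_f=Ed^2(f(Z),h(K)),\qquad A_g=Ed^2(g(Z),h(K)).
$$

(a) If $r=1/2$, both $(Z,(Z+Z')/2)$ and $(Z',(Z+Z')/2)$ have the law of $(Z,K)$. The triangle inequality through $h((Z+Z')/2)$ gives $Ed^2(f(Z),g(Z'))\le2A_f+2A_g$, as required.

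Let $r>1/2$, and put
$$
Y_1=rZ+\tau Z',\qquad Y_2=\tau Z+rZ',
$$
$$
a=r^2+\tau^2,\qquad b=\tau(r-\tau),\qquad\delta=(r-\tau)^2.
$$
Then $Y_1,Y_2$ are as in Lemma 2, and $a+b=r$. Consequently $(Z,Y_1+\sqrt b\,\eta)$ and $(Z',Y_2+\sqrt b\,\eta)$ both have the law of $(Z,K)$.

Set $P=S_bh$ and $w=Ed^2(h(Y_1+\sqrt b\,\eta),P(Y_1))$. Applying (2) conditionally on $(Z,Z')$ gives
$$
Ed^2(f(Z),P(Y_1))\le A_f-w,\qquad Ed^2(g(Z'),P(Y_2))\le A_g-w.\tag{13}
$$
By Lemma 2,
$$
Ed^2(P(Y_1),P(Y_2))\le\frac{2(r-\tau)}{\tau}\,w.\tag{14}
$$
The weights $\tau$, $r-\tau$, $\tau$ are positive and sum to one. The triangle and Cauchy–Schwarz inequalities therefore give
$$
d^2(f(Z),g(Z'))\le\frac{d^2(f(Z),P(Y_1))}{\tau}+\frac{d^2(P(Y_1),P(Y_2))}{r-\tau}+\frac{d^2(P(Y_2),g(Z'))}{\tau}.\tag{15}
$$
Take expectations and insert (13) and (14). The terms in $w$ cancel, which leaves $(A_f+A_g)/\tau$.

(b) Take instead $Y_1=rZ$, $Y_2=rZ'$, $a=\delta=r^2$ and $b=r\tau$, and define $P$ and $w$ as before. Again $(Z,Y_1+\sqrt b\,\eta)$ has the law of $(Z,K)$, so the first inequality in (13) holds. By Lemma 2 and (5), $V_F(P(Y_1))\le rw/\tau$. With $o=m(P(Y_1))$,
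$$
Ed^2(f(Z),o)\le\frac{Ed^2(f(Z),P(Y_1))}{\tau}+\frac{Ed^2(P(Y_1),o)}{r}\le\frac{A_f-w}{\tau}+\frac w\tau=\frac{A_f}{\tau}.\qquad∎
$$

### Proof of Theorem 1

A pair of level $r$ also has level $\bar r$, so we may assume that $r\ge1/2$. Put $\tau=1-r$ and use the form (6).

*Step 1: the case $R=rI$.* Write $Z=K+\sqrt\tau\,\xi$ and $W=K+\sqrt\tau\,\eta$, with $K\sim N(0,rI)$. Let $h=S_\tau g$. By Lemma 2, $h(K)$ is square-integrable. Applying (2) conditionally on $(K,\xi)$, and then Proposition 2(a), gives
$$
Ed^2(U,V)\ge Ed^2(f(Z),h(K))+Ed^2(g(W),h(K))\ge\tau Ed^2(U,V').
$$

*Step 2: general $R$.* We may write
$$
Z=r^{-1}R\tilde Z+(I-r^{-2}R^2)^{1/2}\zeta,
$$
where $(\tilde Z,W)$ is as in Step 1 and is independent of $\zeta$. Then $U=f_\zeta(\tilde Z)$, and $f_\zeta(\tilde Z)$ is square-integrable for almost every value of $\zeta$. Apply Step 1 conditionally on $\zeta$ and integrate. This proves (7), and (8) follows from (1).

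*Step 3: equality.* The pairs described in the theorem give equality, because both sides of (7) equal $2\tau\operatorname{tr}\Sigma$. Conversely, suppose that $r>1/2$ and that equality holds.

First let $R=rI$. Then (15), for the map $h$ of Step 1, is an equality almost surely. Write $y_1=rz+\tau z'$ and $y_2=\tau z+rz'$. For almost every $(z,z')$,
$$
\frac{d(f(z),P(y_1))}{\tau}=\frac{d(P(y_1),P(y_2))}{r-\tau}=\frac{d(P(y_2),g(z'))}{\tau}=d(f(z),g(z')).\tag{16}
$$
For almost every $z$, the first equality holds for almost every $z'$, and hence for all $z'$ because $P$ is continuous. Taking $z'=z$ gives $f(z)=P(z)$. In the same way, $g=P$ almost everywhere.

By continuity, (16) now holds for all $(z,z')$ with $P$ in place of $f$ and $g$. Thus $P(rz+\tau z')$ is the point at fraction $\tau$ of the geodesic $\gamma:[0,1]\to\Omega$ from $P(z)$ to $P(z')$. Consider the set of $s\in[0,1]$ with $P((1-s)z+sz')=\gamma(s)$. It is closed, it contains $0$ and $1$, and with any $s_1,s_2$ it contains $rs_1+\tau s_2$. So it equals $[0,1]$, and $P$ maps segments to geodesics at constant speed.

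Put $\nu_z(u)=d(P(z),P(z+u))$. For $s\ge1$,
$$
\big|\nu_z(u+(z'-z)/s)-\nu_{z'}(u)\big|=\frac{|d(P(z),P(z'+su))-d(P(z'),P(z'+su))|}{s}\le\frac{d(P(z),P(z'))}{s}.
$$
Letting $s\to\infty$ shows that $\nu_z=\nu$ does not depend on $z$. It follows that $\nu$ is a seminorm.

The quadrilateral inequality gives $\nu(u+u')^2+\nu(u-u')^2\le2\nu(u)^2+2\nu(u')^2$. Replacing $u,u'$ by $u+u',u-u'$ gives the reverse inequality. So $\nu$ obeys the parallelogram law, and $\nu(u)=|Au|$ for a linear map $A$ onto some $\mathbb R^k$. Hence $P=\iota\circ A$ for an isometric embedding $\iota$.

For general $R$, equality must hold conditionally on almost every $\zeta$. Hence $g=\iota\circ A$ almost everywhere, and $f_\zeta=g$ almost everywhere for almost every $\zeta$. Thus $(U,V)=(\iota(A\tilde Z),\iota(AW))$ almost surely, which is the required form with $\Sigma=AA^\top$. ∎

### Proof of Lemma 3

*Trees.* Introduce two leaves for each $x\in\mathcal V$, and one leaf for each unordered pair $\{x,y\}$ with $q_{xy}=1$. Let the cluster $B_x$ consist of the two leaves of $x$ and the leaves of all pairs containing $x$. Distinct clusters are never nested, and $B_x,B_y$ are disjoint exactly when $q_{xy}=0$. Let $\omega_x$ be the tree whose only interior edge is $B_x$, with length $1/\sqrt2$.

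Let $x\neq y$. If $q_{xy}=0$, the two trees lie on different axes of one orthant, so their distance is $1$.

If $q_{xy}=1$, no orthant has both $B_x$ and $B_y$ as coordinates. The difference of these two coordinates is then 1-Lipschitz on every orthant, and hence on $\mathcal T_p$. So the distance is at least $\sqrt2$, and the path through the origin attains this value. The claim holds with $\kappa=1$ and no error.

*Matrices.* Consider the exterior algebra of $\mathbb R^{\mathcal V}$, of dimension $N=2^{|\mathcal V|}$, with its standard orthonormal basis. Let $J_x$ be exterior multiplication by the basis vector of $x$. These matrices satisfy
$$
J_xJ_y+J_yJ_x=0,\qquad J_xJ_y^\top+J_y^\top J_x=1_{\{x=y\}}I.
$$
Put $A_x=J_x+\sum_zq_{xz}J_z^\top$. Then $A_xA_y+A_yA_x=2q_{xy}I$. For $x\ne y$, the difference $\Delta=A_y-A_x$ therefore satisfies
$$
\Delta^2=-2q_{xy}I,\qquad\Delta J_y^\top+J_y^\top\Delta=I.
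$$
If $q_{xy}=1$, then $\Delta$ is invertible. If $q_{xy}=0$, the first identity gives $\operatorname{rank}\Delta\le N/2$, and the second gives $\operatorname{rank}\Delta\ge N/2$. In both cases $\operatorname{rank}\Delta=(1+q_{xy})N/2$.

For $L>1$, define
$$
M_x=\begin{pmatrix}I&LA_x\\0&I\end{pmatrix},\qquad\omega_x=M_xM_x^\top\in\mathcal P_{2N}.
$$
By invariance, $d(\omega_x,\omega_y)=d(I,MM^\top)$, where $M=M_x^{-1}M_y$ has the same block form with $L\Delta$ in the corner. Let $s_1,\dots,s_N$ be the singular values of $\Delta$. Then $M$ is orthogonally similar to the direct sum of the blocks $\left(\begin{smallmatrix}1&Ls_j\\0&1\end{smallmatrix}\right)$. So the eigenvalues of $MM^\top$ are $\exp\{\pm2\operatorname{arsinh}(Ls_j/2)\}$, and as $L\to\infty$,
$$
\frac{d^2(\omega_x,\omega_y)}{4N\log^2L}=\frac{2\sum_j\operatorname{arsinh}^2(Ls_j/2)}{N\log^2L}\to\frac{2\operatorname{rank}\Delta}{N}=1+q_{xy}.
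$$
Take $L$ large and $\kappa=(4N\log^2L)^{-1}$. ∎

### Proof of Theorem 2

Let $D$ be the Hamming distance on $\{-1,1\}^n$, and take signs coordinatewise. The variable $D(\operatorname{sgn}Z,\operatorname{sgn}Z_r)$ is binomial with parameters $n$ and $\alpha_r=\pi^{-1}\arccos r$. For $0\le r<1$ we have $\alpha_r\in(0,1/2]$.

(a) By (9), the function $\psi=(1-c)/\min(1-c)$ takes values in $[1,2]$, and $c=1-\psi/\psi(0)$. Define
$$
\chi(\alpha)=\psi(\max\{\cos\pi\alpha,0\})-1,\qquad\sigma_j=\sum_{i=1}^j\chi(i/n),
$$
and put $q_0=0$ and $q_j=\lfloor\sigma_j\rfloor-\lfloor\sigma_{j-1}\rfloor\in\{0,1\}$ for $1\le j\le n$. Apply Lemma 3 to $\mathcal V=\{-1,1\}^n$, with $q_{xy}=q_{D(x,y)}$ and $\varepsilon=1/n$. Let $\kappa_n$ be the resulting scale, and put $F_n(z)=\omega_{\operatorname{sgn}z}$.

Fix $r\in[0,1)$, and let $w_0,\dots,w_n$ be the binomial probabilities above. They are unimodal, and $\max_jw_j\to0$. The partial sums of $q_j-\chi(j/n)$ are bounded by one in absolute value. Summation by parts therefore gives
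$$
\Big|\sum_{j=1}^n\{q_j-\chi(j/n)\}w_j\Big|\le3\max_jw_j\to0.
$$
By the law of large numbers, $\sum_{j\ge1}\chi(j/n)w_j\to\chi(\alpha_r)$. Hence
$$
\kappa_nEd^2(F_n(Z),F_n(Z_r))=\sum_{j=1}^n(1+q_j)w_j+O(1/n)\to\psi(r).\tag{17}
$$

By Lemma 1, $S_bF_n$ is bounded and Lipschitz. By (3), it converges boundedly to $F_n$ off the coordinate hyperplanes as $b\downarrow0$. Choose $b$ so small that $f_n=S_bF_n$ satisfies $\kappa_nEd^2(f_n(Z),F_n(Z))\le1/n$. By Minkowski's inequality, (17) also holds for $f_n$, for every $r\in[0,1)$. Now (1) gives $c_{f_n}(r)\to1-\psi(r)/\psi(0)=c(r)$.

(b) Clearly $c_f(0)=0$. Let $r,s\in[0,1/2]$. The circulant matrix with first row $(1,s,r,s)$ has eigenvalues $1+r\pm2s$ and $1-r$, which are nonnegative. So there are four jointly Gaussian standard vectors, arranged in a cycle, with cross-covariance $sI$ along the sides and $rI$ along the diagonals. Apply the quadrilateral inequality to their images under $f$. By (1), this gives
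$$
2\{1-c_f(r)\}\le4\{1-c_f(s)\},
$$
which is (9). This condition passes to pointwise limits. Conversely, a continuous function that satisfies (9) on $[0,1/2]$ can be extended by a constant to $[0,1]$, and then (a) applies.

(c) Fix $\alpha\in(\alpha_r,1/2)$, and let $\mathcal V=\{1,2\}\times\{-1,1\}^n$. Put $q=1$ exactly for the pairs $(1,x),(2,y)$ with $D(x,y)>n\alpha$. Use the trees from the proof of Lemma 3, and set
$$
U=\omega_{(1,\operatorname{sgn}Z)},\qquad V=\omega_{(2,\operatorname{sgn}Z_r)}.
$$
As $n\to\infty$, both metric variances tend to $1/2$, while $Ed^2(U,V)\to1$ and $Ed^2(U,V')\to2$. So $\rho_\Omega(U,V)\to1$. ∎

### Proof of Theorem 3

*Negative type.* Embed $\Omega$ isometrically in a separable Hilbert space, and apply the definition of maximal correlation to each coordinate. This gives $|\rho_\Omega|\le r$. A bivariate normal pair attains the value $r$.

*Gaussian pairs in Hadamard manifolds and Hadamard spaces.* The upper bound is Theorem 1. The lower bound follows from the bivariate normal pair and Theorem 2(a) for $\mathcal P_p$.

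*General pairs in Hadamard manifolds.* Let $o=m(U)=m(V)$. The inverse exponential map $\log_o$ is 1-Lipschitz, preserves distances to $o$, and satisfies $E\log_oU=0$. By the Hilbert space case and (5),
$$
Ed^2(U,V)\ge E|\log_oU-\log_oV|^2\ge2(1-r)V_F(U)\ge(1-r)\mathrm{Var}_\Omega(U).
$$
By (1), $\rho_\Omega\le(1+r)/2$.

For sharpness, fix $0<a<r$. Using an independent coin, let $W=Z$ with probability $a$, and $W=Z_{r-a}$ otherwise. The maximal correlation of $(Z,W)$ is at most $a+(1-a)(r-a)\le r$. By Theorem 2(a), choose $f_n$ with values in $\mathcal P_{p_n}$ such that $c_{f_n}(r-a)\to1/2$. Then
$$
\rho_\Omega(f_n(Z),f_n(W))=a+(1-a)c_{f_n}(r-a)\to(1+a)/2.
$$
Now let $a\uparrow r$.

*General pairs in the last two rows.* By (1), $\rho_\Omega\le1$. Choose a prime $\ell\equiv1\pmod4$ with $2\sqrt\ell/(\ell+1)\le r$. Lubotzky, Phillips and Sarnak (1988) give finite $(\ell+1)$-regular graphs of arbitrarily large girth $\gamma$ whose random walk matrices have, apart from the simple eigenvalue $1$, only eigenvalues of modulus at most $2\sqrt\ell/(\ell+1)$.

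Give each edge length $2\pi/\gamma$. The graph is then CAT(1), so the Euclidean cone over it is a Hadamard space (Bridson and Haefliger, 1999, Theorem II.3.14). Let $U,V$ be the endpoints of a uniformly chosen directed edge, placed at distance one from the apex. Their maximal correlation is at most $r$, and $d(U,V)\le2\pi/\gamma$.

The graph has at least $\ell^{\gamma/2-1}$ vertices, and at most $3\ell^{\gamma/4}$ of them are within $\gamma/4$ steps of a given vertex. So $d(U,U')\ge\sqrt2$ with probability tending to one as $\gamma\to\infty$. Hence $\rho_\Omega(U,V)\to1$.

*Gaussian pairs in all metric spaces.* Put $k=\lceil\pi/(2\arccos r)\rceil\ge2$. We claim that for each $\beta\in[\pi/(2k),\pi/2]$ there are unit vectors $u_0,\dots,u_k\in\mathbb R^3$ with consecutive angles $\beta$ and $u_0\cdot u_k=0$.

The chains with consecutive angles $\beta$ form a connected set. Planar chains give $u_0\cdot u_k=\cos j\beta$ for each $0\le j\le k$ with the same parity as $k$. The smallest such $j$ gives a nonnegative value. The first such $j$ with $j\beta\ge\pi/2$ has $j\beta\le3\pi/2$, and gives a nonpositive value. The claim follows by continuity.

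Use one such chain for each coordinate in (6), with $\beta=\arccos r_j$, and take inner products with independent standard Gaussian vectors in $\mathbb R^3$. This yields $Y_0,\dots,Y_k$ such that $Y_0$ and $Y_k$ are independent and each consecutive pair, in either order, has the law of $(Z,W)$. Apply $f$ and $g$ alternately along the chain. Since $U$ and $V$ have the same law, Minkowski's inequality gives $Ed^2(U,U')\le k^2Ed^2(U,V)$. Thus $\rho_\Omega\le1-k^{-2}$.

For sharpness, choose $\alpha>\alpha_r$ with $k-1<1/(2\alpha)<k$. Give $\{-1,1\}^n$ the metric $d=\lceil D/(n\alpha)\rceil$, and let $U=\operatorname{sgn}Z$ and $V=\operatorname{sgn}Z_r$. The distances are bounded uniformly in $n$, and $d(U,V)\to1$ and $d(U,U')\to k$ in probability. Hence $\rho_\Omega(U,V)\to1-k^{-2}$. ∎

### Proof of Corollary 1

(a) Consider a Gaussian pair of level $r$ in the form (6), and put $\tau=1-r$. Write
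$$
Z=K_1+\sqrt\tau\,\xi,\qquad W=K_2+\sqrt\tau\,\eta,
$$
where $K_1,K_2$ are jointly Gaussian with covariance $rI$ and cross-covariance $R$. Apply (2) conditionally, first to $\xi$ and then to $\eta$. With Proposition 2(b), this gives
$$
Ed^2(U,V)\ge Ed^2(U,S_\tau f(K_1))+Ed^2(V,S_\tau g(K_2))\ge(1-r)\{V_F(U)+V_F(V)\}.
$$
The inequality between the outer terms extends to $r=0$ by a limit and is trivial for $r=1$.

Write $v_F=V_F(X(t))$. The triangle inequality through the common Fréchet mean gives $Ed^2(X(s),X(t))\le4v_F$. Since $C(s,t)=v-\frac12Ed^2(X(s),X(t))$, we obtain
$$
v-2v_F\le C(s,t)\le v-v_F+r(s,t)v_F.
$$

Let $\|\phi\|_2=1$, and let $m_+$ and $m_-$ be the integrals of the positive and negative parts of $\phi$. Then $m_++m_-\le1$. Use the upper bound for $C$ where $\phi(s)\phi(t)>0$, and the lower bound elsewhere. By (5), both $v-v_F$ and $2v_F-v$ are nonnegative, so
$$
\begin{aligned}
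\iint C(s,t)\phi(s)\phi(t)\,ds\,dt&\le(v-v_F)(m_+^2+m_-^2)+2(2v_F-v)m_+m_-+\Lambda v_F\\
&\le(v-v_F)+\tfrac12(2v_F-v)+\Lambda v=(1/2+\Lambda)v.
\end{aligned}
$$

(b) Define $c(e^{-\theta u})=k(u)$ for $0\le u\le1$, set $c(0)=0$, and interpolate linearly on $[0,e^{-\theta}]$. The range of $1-c$ lies in $[1/2,1]$ or in $[2/3,4/3]$, so (9) holds. For the maps of Theorem 2(a) and $s\ne t$,
$$
C_n(s,t)/v_n=c_{f_n}(e^{-\theta|s-t|})\to k(|s-t|).
$$
These ratios are bounded by one in absolute value, by Proposition 1. Dominated convergence gives convergence in $L^2([0,1]^2)$. ∎
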